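# Minimax regret and constraint violation for online multi-cluster games with Byzantine agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well honest agents can track the generalized Nash equilibrium of a stochastic online multi-cluster game when some agents are Byzantine. Liu, Wen, Chen and Hong introduced the problem and stated that sublinear regret and constraint violation are attainable under a reduced-graph condition. We show that no algorithm has this guarantee under their hypotheses, and we find the correct rate. It depends on the largest fraction $\rho$ of a cluster that two possible fault sets can hide. If $\rho=1$, linear regret is unavoidable. If $\rho<1$, the minimax value of the larger of the two metrics has order $1+\Phi(T)+\rho\sum_t\zeta_t$, where $\Phi(T)$ is the equilibrium path length and $\zeta_t$ bounds the heterogeneity within clusters. A deterministic algorithm attains this rate on every network satisfying the reduced-graph condition. It uses one exchange of polynomial-size messages per round and does not know the topology, the horizon or the path length. Unknown heterogeneity costs an additive logarithm.

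## I. Introduction

Generalized Nash equilibrium problems model competition for shared resources, such as the capacity of a market or a power network. In their online form, costs and constraints change over time and are disclosed after each decision. Distributed primal-dual methods give sublinear regret and constraint violation for such games when all agents are reliable [2]–[4]. For centralized strongly convex or strongly monotone problems, contraction gives bounds linear in the variation of the solution [5], [6].

Byzantine agents change what can be learned. The average of the honest costs cannot in general be minimized exactly [7]. With a trusted server, the attainable error is governed by redundancy or heterogeneity [8]–[10]. On directed graphs, the size of source components also matters [11]. For online resource allocation, the resilient algorithms of [12] have linear regret and violation bounds. Resilient methods for static games use an observation graph [13] or a central aggregator [14]. A mirror-descent method for nonconvex cluster games appears in [15], of which only the abstract was available to us.

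The closest work is that of Liu, Wen, Chen and Hong [1], whose model and metrics we adopt. Their main result, Theorem 3, states that their algorithm DBROSA makes both metrics sublinear when the equilibria and gradients vary sublinearly, under a reduced-graph condition and a minimum-degree condition. The underlying bounds are no better than $\sqrt{T(1+\Phi(T))}$ for violation and $T^{3/4}(1+\Phi(T))^{1/4}$ for regret. Our contributions are the following.

1. We prove that both metrics are $\mathcal O(1+\Phi(T)+\rho\sum_t\zeta_t)$ in every execution of a new algorithm. The degree condition, the connectivity inside clusters and the bound on gradient variation in [1] are all removed. Heterogeneity that grows slowly with the distance from equilibrium costs nothing.
2. We prove matching lower bounds for all algorithms, on each individual network. The coefficient of $\rho\sum_t\zeta_t$ is tight up to an absolute constant, and so is the tolerated growth rate of heterogeneity.
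3. We deduce that Theorem 3 of [1] is false as stated, and that no change of algorithm repairs it.

**Table I. Related guarantees**

| Reference | Problem | Communication | Guarantee |
|---|---|---|---|
| [6] | Time-varying variational inequalities, no faults | Centralized | Path-length bound |
| [8] | Static optimization | Server or complete graph | Error set by redundancy |
| [12] | Online resource allocation | Undirected graph | Linear regret and violation |
| [13] | Static games | With an observation graph | Convergence |
| [1] | Online multi-cluster games | Digraph with dense clusters | Sublinear bounds claimed |
| This paper | Online multi-cluster games | Unknown digraph | $\Theta(1+\Phi+\rho\sum_t\zeta_t)$ |

Several ingredients are borrowed. Trying candidate fault sets, checking equality and then propagating the result is the scheme of Tseng and Vaidya [16], who use a known topology and exponentially many rounds per decision. Lemma 1 is essentially contained in [16], [17]. We also use graded agreement [18], certified propagation [19] and the amortized midpoint rule [20]. Bounding the total number of failed attempts is the idea of dispute control [21]. Condition (3) is analogous to the dissimilarity condition of [10], and the lower bounds use the indistinguishability method, as in [7]–[9]. The additions here are a counter that lets agents keep one candidate without agreeing exactly on it, a test that makes even a wrong candidate safe to use, and the matching bounds for games.

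Section II states the problem, Section III the algorithm and Section IV the results. Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

**Notations.** The norm is Euclidean, $\Pi_X$ is the projection onto $X$, and $[\cdot]_+$ is the componentwise positive part. The graph $\mathcal G-Z$ is obtained by deleting the agents in $Z$. A source component is a strongly connected component with no incoming edge.

## II. Problem Formulation

### A. Graph Structure

The $n$ agents form a digraph $\mathcal G$ on $\mathcal V=\mathcal V_1\cup\dots\cup\mathcal V_N$. Cluster $\mathcal V_i$ has $n_i>2b_i$ agents, and $b=\sum_i b_i$. A set is *admissible* if it has at most $b_i$ agents in each $\mathcal V_i$. The Byzantine set $\mathcal B$ is admissible and unknown. Put $\mathcal H=\mathcal V\setminus\mathcal B$ and $\mathcal H_i=\mathcal H\cap\mathcal V_i$.

Communication is synchronous, and a receiver knows which in-neighbor sent each message. Byzantine agents know the whole execution and may send different messages to different neighbors.

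**Assumption 1.** For every admissible $\mathcal B$, after deleting $\mathcal B$ and at most $b$ incoming edges at each remaining agent, some agent can reach all the others.

This is the part of [1, Assumption 1] that concerns the global graph, required for each possible fault set.

**Definition 1.** A nonempty set $U\subseteq\mathcal H$ is *closed* if each member has at most $b$ in-neighbors in $\mathcal H\setminus U$.

Let $\mathcal Z$ be the family of unions of two admissible sets.

**Lemma 1.** Under Assumption 1, the following hold.

(a) Any two closed sets intersect.

(b) For $Z\in\mathcal Z$, the graph $\mathcal G-Z$ has a unique source component $K(Z)$. For admissible $A$, the set $K(A\cup\mathcal B)$ is closed.

(c) Let $S_0\subseteq\dots\subseteq S_n\subseteq\mathcal H$, where $S_{r+1}$ contains every honest agent with more than $b$ in-neighbors in $S_r$. Either $S_n=\mathcal H$, or some closed set is disjoint from $S_0$. In particular, $S_n=\mathcal H$ if $S_0$ contains a closed set.

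(d) If $Z\subseteq Z'$ both belong to $\mathcal Z$, then $K(Z')\subseteq K(Z)$.

**Proof.** See Appendix A. ∎

**Definition 2.** The *hidden fraction* of the network is
$$\rho=\max_{Z\in\mathcal Z}\ \max_{i}\ \frac{|\mathcal V_i\setminus K(Z)|}{n_i}.$$

If every $\mathcal G-Z$ is strongly connected, then $\rho=\max_i 2b_i/n_i$.

### B. Stochastic Online Multi-cluster Games

Agent $v$ chooses $x_v\in\Omega_v\subset\mathbb R^d$. Write $\Omega=\prod_v\Omega_v$, and let $x_{[i]}$ be the block of cluster $i$. Agent $v\in\mathcal H_i$ has a stochastic cost $f_{v,t}(x,\xi_{i,t})$, and all agents share a stochastic constraint $g_t(x,\omega_t)\in\mathbb R^m$. Define
$$F_{i,t}(x)=\frac1{|\mathcal H_i|}\sum_{v\in\mathcal H_i}\mathbf E f_{v,t}(x,\xi_{i,t}),\qquad G_t(x)=\mathbf E g_t(x,\omega_t),$$
$$\psi_{v,t}(x)=\nabla_{x_{[i]}}\mathbf E f_{v,t}(x,\xi_{i,t}),\qquad \mathbb F_t=(\nabla_{x_{[i]}}F_{i,t})_{i=1}^N .$$
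Cluster $i$ minimizes $F_{i,t}$ over its block, subject to $x\in\Xi_t=\{x\in\Omega:G_t(x)\le0\}$.

**Assumption 2.** The sets $\Omega_v$ are compact and convex, and $\Omega$ has diameter at most $\Delta$. For every $t$:

- the components of $G_t$ are convex and $\Xi_t\neq\emptyset$;
- $\mathbb F_t$ is $\sigma$-strongly monotone and $L$-Lipschitz on $\Omega$;
- $G_t$ is $\Lambda$-Lipschitz on $\Omega$, and $\sum_i\sum_{v\in\mathcal V_i}\sup_\Omega\|\nabla_{x_v}F_{i,t}\|^2\le\Lambda^2$.

The variational equilibrium $x_t^*$ is the unique point of $\Xi_t$ with $\mathbb F_t(x_t^*)^\top(x-x_t^*)\ge0$ for all $x\in\Xi_t$.

In round $t$, each honest agent commits to $x_{v,t}$. It then learns its own cost, the constraint and their distributions, and exchanges messages once. The cluster labels, the numbers $b_i,\sigma,L$ and the sets $\Omega_v$ are public.

**Remark 1.** In the notation of [1], its Assumptions 2–7 give Assumption 2 with $L=\sqrt N l_f$ and $\Lambda=\max\{\sqrt nB_4,l_{g_1}\}$. Convexity of $G_t$ is understood jointly, as in the proof of Theorem 2 there. The sets $\Omega_v$ are public because $x_t^*$ depends on those of the Byzantine agents as well. The feedback is that of [1, Algorithm 1 and Remark 3], where expectations are also computed exactly. The variance-reduced estimators of [1] equal the exact expectations from some round onward.

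### C. Performance Metrics

Let $x^*_{\mathcal H,t}$ have blocks $x_{v,t}$ for $v\in\mathcal H$ and $x^*_{v,t}$ for $v\in\mathcal B$. The metrics of [1] are
$$\mathcal R_{\mathcal H}(T)=\sum_{t=1}^T\sum_i\sum_{v\in\mathcal H_i}\big(F_{i,t}(x_{v,t},x^*_{-v,t})-F_{i,t}(x_t^*)\big),\qquad \mathcal{CV}_{\mathcal H}(T)=\sum_{t=1}^T\big\|[G_t(x^*_{\mathcal H,t})]_+\big\|.$$
The mean value theorem, the Cauchy–Schwarz inequality and $G_t(x_t^*)\le0$ give
$$\max\{\mathcal R_{\mathcal H}(T),\mathcal{CV}_{\mathcal H}(T)\}\le\Lambda\,\mathrm{Err}(T),\qquad \mathrm{Err}(T):=\sum_{t=1}^T\|x^*_{\mathcal H,t}-x_t^*\|.\tag{1}$$

The path length is $\Phi(T)=\sum_{t=1}^T\|x^*_{t+1}-x_t^*\|$, which is at most the $\ell_1$ version used in [1]. The heterogeneity at $x$ is
$$h_t(x)=\Big(\sum_i\max_{u,v\in\mathcal H_i}\|\psi_{u,t}(x)-\psi_{v,t}(x)\|^2\Big)^{1/2}.\tag{2}$$
Fix a positive number $\bar\rho\in[\rho,1]$ and put $\mu=\sigma/(40\bar\rho)$. The choice $\bar\rho=1$ needs no knowledge of the graph. Let $\zeta_1\ge\zeta_2\ge\dots\ge0$ be any sequence such that
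$$h_t(x)\le\zeta_t+\mu\|x-x_t^*\|\qquad(x\in\Omega,\ t\le T).\tag{3}$$

**Remark 2.** Condition (3) excludes no game of [1], since $\zeta_t=2\sqrt nB_4$ always works. Moreover, $h_t$ is $2\sqrt Nl_f$-Lipschitz there. If $80\sqrt Nl_f\bar\rho\le\sigma$, one may therefore take $\zeta_t=\max_{t\le s\le T}h_s(x_s^*)$. Only disagreement at equilibrium then matters.

## III. Algorithm Development

Each agent works with one guess of the Byzantine set and abandons it only when an attempted update fails. Set
$$\eta=\sigma/L^2,\qquad J=\lceil5L^2/\sigma^2\rceil,\qquad\tau=(J+4)n.$$
Epoch $e\ge1$ consists of the $\tau$ rounds starting at $t_e=(e-1)\tau+1$. All its computations use the game of round $t_e$. Malformed messages are discarded.

List the admissible sets as $A_0,\dots,A_{M-1}$, where $M=\prod_i\sum_{r\le b_i}\binom{n_i}{r}$. The set $A_l$ can be computed from $l$, so the list is not stored. Agent $v$ keeps an estimate $z_v\in\Omega$ of the whole equilibrium and an integer counter
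$$c_v=3(kM+l)+r,\qquad 0\le l<M,\quad r\in\{0,1,2\}.$$
Its *guess* is $A^v=A_l$ and its *level* is $k$. Its threshold in epoch $e$ is
$$\theta_{e,k}=\begin{cases}2\zeta_{t_e}&\text{Option I (the sequence $\zeta_t$ is known)},\\ 2^k/e^2&\text{Option II (it is unknown)}.\end{cases}$$

### A. Gathering Gradients

A *table* $D$ contains at most one vector for each agent label. Let $\widehat{\mathbb F}(D)$ be the vector whose $i$th block is the mean of the entries labeled in $\mathcal V_i$. Let $\operatorname{wd}(D)$ be the Euclidean norm of the vector of diameters of these $N$ families. An empty family has mean and diameter zero.

Agent $v$ sets $y^0=z_v$ and does the following for $j=0,\dots,J-1$. It starts a table $D^j$ with its own entry $\psi_{v,t_e}(y^j)$. For $n$ rounds it sends the table and fills missing labels from the tables of in-neighbors outside $A^v$, breaking ties by sender. Entries are never overwritten. It then computes
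$$y^{j+1}=\Pi_{\Xi_{t_e}}\big[y^j-\eta\widehat{\mathbb F}(D^j)\big].\tag{4}$$
Its *record* is $\pi_v=(A^v,y^0,D^0,\dots,D^{J-1})$. The record determines every $y^j$.

### B. Checking Records

Agent $v$ is initially *active* if $v\notin A^v$ and
$$\max_j\operatorname{wd}(D^j)\le\theta_{e,k}+2\mu\|y^J-y^0\|.\tag{5}$$
The displacement in (5) stands in for the unknown distance to equilibrium.

For $2n$ rounds, active agents send their records. Agent $v$ stays active only if, in each round, every in-neighbor outside $A^v$ sends exactly $\pi_v$. It is *confirmed* if it is active after $n$ rounds, and *twice confirmed* if it is active after $2n$ rounds.

### C. Spreading the Result

A confirmed agent initially holds the item $y^J$. A twice confirmed agent also holds the item OK. For $n$ rounds, each agent sends the items it holds and takes up any item received from $b+1$ distinct in-neighbors. All in-neighbors count in this step and the next.

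At the end of the epoch, $z_v$ becomes the vector held, or a fixed public point $x^\circ\in\Omega$ if none is held. Set $\beta_v=0$ if $v$ holds OK, and $\beta_v=1$ otherwise.

### D. Updating the Counter

Agent $v$ sets $\underline c_v=\overline c_v=c_v+\beta_v$. For $n$ rounds it sends both integers and updates
$$\overline c_v\leftarrow\max\{\overline c_v,\ (b+1)\text{th largest upper value received}\},$$
$$\underline c_v\leftarrow\min\{\underline c_v,\ (b+1)\text{th smallest lower value received}\}.$$
An update is skipped if too few values arrive. Finally, $c_v\leftarrow\lfloor(\underline c_v+\overline c_v)/2\rfloor$.

> **Algorithm 1 (honest agent $v$).**
>
> **Initialize:** $z_v=x^\circ$ and $c_v=0$.
>
> **For** $e=1,2,\dots$, play block $v$ of $z_v$ throughout epoch $e$, and meanwhile:
> 1. gather gradients ($Jn$ rounds);
> 2. check records ($2n$ rounds);
> 3. spread the result ($n$ rounds);
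> 4. update the counter ($n$ rounds).

Messages contain $\mathcal O(Jn^2d)$ numbers. An agent evaluates at most one gradient and one projection in every $n$ rounds.

## IV. Main Results

Assumptions 1 and 2 hold throughout, and $\rho<1$ in Lemmas 3 and 4. An epoch *succeeds* if some honest agent is twice confirmed, and *fails* otherwise. A record with guess $A$ is *anchored* if it is the record of every agent in $K(A\cup\mathcal B)$.

**Lemma 2.** In every epoch the following hold.

(a) All confirmed honest agents have the same record, and it is anchored.

(b) If the epoch succeeds, every honest agent ends it with $z_v=y^J$, taken from that record. If it fails, every honest agent has $\beta_v=1$.

(c) The new honest counters differ by at most one. They lie between $\min_{v\in\mathcal H}(c_v+\beta_v)$ and $\max_{v\in\mathcal H}(c_v+\beta_v)$.

**Proof.** See Appendix B. ∎

The next lemma shows that the test makes a wrong guess safe and accepts truthful data.

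**Lemma 3.** Consider an anchored record of epoch $e$, and put $t=t_e$.

(a) If it satisfies (5) with threshold $\theta$, then
$$\|y^J-x_t^*\|\le\tfrac12\|y^0-x_t^*\|+\frac{3\rho}{\sigma}(\theta+\zeta_t).$$

(b) If every entry of every $D^j$ is the true value $\psi_{u,t}(y^j)$ of an honest agent $u$, then the record satisfies (5) with any threshold $\theta\ge2\zeta_t$.

**Proof.** See Appendix C. ∎

**Lemma 4.** Suppose that $\theta_{e,k}\ge2\zeta_{t_e}$ for all $e\le e_0$. Then no honest level exceeds $k$ during the first $e_0$ epochs, and fewer than $3M(k+1)$ of them fail.

**Proof.** See Appendix D. ∎

**Theorem 1.** Let $\rho<1$. For every horizon $T$ and every Byzantine behavior, Algorithm 1 satisfies
$$\max\{\mathcal R_{\mathcal H}(T),\mathcal{CV}_{\mathcal H}(T)\}\le\Lambda\Big[3\tau\Phi(T)+\frac{102\rho}{\sigma}\Big(\sum_{t=1}^T\zeta_t+\tau(1+\zeta_1)\Big)+6\tau M\Delta\,\ell_T\Big].$$
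Here $\ell_T=1$ under Option I, and $\ell_T=1+\log_2(1+4\zeta_1T^2)$ under Option II.

**Proof.** See Appendix E. ∎

**Remark 3.** If (3) holds with $\zeta_t\equiv0$, both options give $\mathcal O(1+\Phi(T))$. Both metrics are then bounded when the equilibrium is constant, however much the costs and constraints vary. The factor $M$ can be exponential in $b$, but it multiplies neither $\Phi(T)$ nor $\sum_t\zeta_t$. Compared with DBROSA, the algorithm sends longer messages and projects onto $\Xi_t$.

For the lower bounds, an *instance* consists of a game sequence, an admissible $\mathcal B$ and a Byzantine strategy. It is *normalized* if $d=1$ and Assumption 2 holds with $(\sigma,L,\Lambda,\Delta)=(1,2,8,4)$. Put
$$\mathrm{Loss}(T)=\max\{\mathbf E\mathcal R_{\mathcal H}(T),\mathbf E\,\mathcal{CV}_{\mathcal H}(T)\}.$$
Algorithms may now be randomized, know the graph and the horizon, and send messages of any size.

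**Theorem 2.** Fix a network satisfying Assumption 1 with $b\ge1$, a horizon $T$ and an algorithm. In each case below, there is a normalized instance with the stated properties. It has deterministic convex quadratic costs and affine constraints satisfying Slater's condition.

(i) If $\rho<1$ and $1\ge\zeta_1\ge\zeta_2\ge\dots\ge0$, then $h_t\le\zeta_t$, $\Phi(T)\le1$ and $\mathrm{Loss}(T)\ge\frac{\rho}{60}\sum_{t\le T}\zeta_t$. The game is time-invariant if $\zeta_t$ is constant.

(ii) If $\rho<1$ and $0\le P\le T$, then $h_t\equiv0$, $\Phi(T)\le P$ and $\mathrm{Loss}(T)\ge P/60$.

(iii) If $\rho<1$, then the game is time-invariant, $h_t(x)\le(2\sigma/\rho)\|x-x_t^*\|$ and $\mathbf E\mathcal R_{\mathcal H}(T)\ge T/8$.

(iv) If $\rho=1$, then the game is time-invariant, $h_t\equiv0$ and $\mathbf E\mathcal R_{\mathcal H}(T)\ge T/8$.

**Proof.** See Appendix F. ∎

With $\bar\rho=\rho$, Theorem 1 tolerates the slope $\sigma/(40\rho)$ in (3). By (iii), no algorithm tolerates the slope $2\sigma/\rho$.

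**Theorem 3.** Fix a network satisfying Assumption 1 with $b\ge1$. Let $1\le P\le T$ and $1\ge\zeta_1\ge\zeta_2\ge\dots\ge0$. Let $\mathcal M_T$ be the infimum over algorithms of the supremum of $\mathrm{Loss}(T)$ over normalized instances with $\Phi(T)\le P$ and $h_t\le\zeta_t$.

If $\rho=1$, then $T/8\le\mathcal M_T\le32T$. If $\rho<1$, then for an absolute constant $C$,
$$\frac1{120}\Big(P+\rho\sum_{t=1}^T\zeta_t\Big)\le\mathcal M_T\le816\,\rho\sum_{t=1}^T\zeta_t+Cn(P+M).$$
Thus, on a fixed network, both metrics can be made sublinear on this class if and only if $\rho<1$, $P=o(T)$ and $\sum_{t\le T}\zeta_t=o(T)$.

**Proof.** For $\rho=1$, use Theorem 2(iv) and (1). For $\rho<1$, average the bounds in Theorem 2(i) and (ii). The upper bound is Theorem 1 with Option I, where $\tau=24n$. ∎

## V. Examples

Take two clusters of seven agents with $b_1=b_2=1$. Let $\mathcal G^{(1)}$ be complete. Obtain $\mathcal G^{(2)}$ from it by deleting all edges from cluster 2 to cluster 1.

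In both graphs, a closed set omits at most two of the six or seven honest agents of cluster 1, so any two closed sets meet. Two source components of a reduced graph would be disjoint closed sets. Hence Assumption 1 holds. The same count verifies the condition of [1] inside each cluster. Its degree condition holds because $6>7/2+2-1$.

### A. Heterogeneous Costs

For $\mathcal G^{(1)}$ we have $\rho=2/7$. Theorem 2(i) with $\zeta_t\equiv1$ gives a time-invariant game with $\mathrm{Loss}(T)\ge T/210$.

### B. Identical Costs

For $\mathcal G^{(2)}$ we have $K(\emptyset)=\mathcal V_1$, so $\rho=1$. Theorem 2(iv) gives regret at least $T/8$, although costs agree within each cluster and the coupled constraint is never active.

Both examples are noise-free, strongly monotone quadratic games with no variation in time. They satisfy the hypotheses on the game in [1], with Lipschitz continuity of costs read on bounded sets, as its own quadratic examples require. In each case the proof selects one of two fixed games, so one of these has linear loss for infinitely many $T$. This contradicts [1, Theorem 3].

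**Remark 4.** The proof in [1] treats $(\alpha_{t_1}\gamma_{t_1})^{-1}$ as a constant, whereas its Assumption 9 forces this quantity above $T^3$. That assumption also gives $\sum_{T/2\le t\le T}\alpha_t\to0$. The decisions of DBROSA therefore move by $o(1)$ during the second half of the horizon, and cannot follow even one jump of the equilibrium at time $T/2$.

## VI. Conclusion

Under the reduced-graph condition, the attainable regret and constraint violation are determined by the path length, the heterogeneity and the hidden fraction of the network. The upper and lower bounds have the same order on every such network, and their heterogeneity terms differ only by an absolute factor. We have not determined the best network dependence of the path-length coefficient, or whether the additive factor $M$ can be avoided with polynomial-size messages.

## Appendix

### A. Proof of Lemma 1

(a) Suppose that two closed sets are disjoint. Delete $\mathcal B$ and every edge entering either set. At most $b$ further edges are deleted at each agent, and no agent can now reach both sets. This contradicts Assumption 1.

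(b) Write $Z=A\cup B$ with $A,B$ admissible, and regard $B$ as the fault set. The graph $\mathcal G-Z$ is nonempty because $n_i>2b_i$. The honest in-neighbors of a source component that lie outside it belong to $A$. Every source component is therefore closed, and (a) gives uniqueness. In particular, each agent of $K(Z)$ reaches every agent of $\mathcal G-Z$ by a path of length less than $n$.

(c) If $S_n\ne\mathcal H$, then $|S_n|<n$, so $S_r=S_{r+1}$ for some $r<n$. The set $\mathcal H\setminus S_r$ is then closed and disjoint from $S_0$. The last assertion follows from (a).

(d) It suffices to treat $Z'=Z\cup\{u\}$ with $u\notin Z$, in which case $b\ge1$. If $K(Z)\setminus\{u\}$ is nonempty, it has no incoming edge in $\mathcal G-Z'$, so it contains $K(Z')$. Otherwise $K(Z)=\{u\}$. With $B$ as in (b), the set $\{u\}$ is then closed. So is $\mathcal V\setminus(B\cup\{u\})$, because $b\ge1$ and $n>2b$. This contradicts (a). ∎

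### B. Proof of Lemma 2

Suppose that an honest agent $v$ is active after $r\ge1$ checking rounds. Every honest in-neighbor $u\notin A^v$ sent $\pi_v$ in round $r$. Hence $u$ was active after $r-1$ rounds and $\pi_u=\pi_v$, which includes $A^u=A^v$. Induction along paths in $\mathcal G-(A^v\cup\mathcal B)$ gives two facts.

- **(F1)** If $v$ is confirmed, every agent of $K(A^v\cup\mathcal B)$ has record $\pi_v$ and was initially active.
- **(F2)** If $v$ is twice confirmed, every agent of $K(A^v\cup\mathcal B)$ is confirmed.

(a) The record of a confirmed honest agent is anchored by (F1). For two such agents, the corresponding source components are closed and therefore intersect. Their records coincide.

(b) Among $b+1$ senders, one is honest. Every item held by an honest agent was therefore held initially by some honest agent. By (a), there is at most one such vector.

In a successful epoch, its initial holders include a closed set by (F2). It reaches every honest agent by Lemma 1(c). In a failed epoch no honest agent holds OK initially, so none ever does.

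(c) By induction on epochs, the honest inputs $c_v+\beta_v$ lie in $\{c,c+1,c+2\}$ for some $c$. The $(b+1)$th largest value received is at most some honest value, and the symmetric statement holds for the smallest. Thus $\underline c_v$ and $\overline c_v$ stay within the range of the honest inputs, and so does the output.

Let $S_r$ be the set of honest agents with $\overline c_v=c+2$ after $r$ rounds. Let $S_r'$ be the set of those with $\underline c_v\le c+1$. Both chains satisfy the hypothesis of Lemma 1(c), and $S_0\cup S_0'=\mathcal H$. If neither reached $\mathcal H$, there would be two disjoint closed sets.

If $S_n=\mathcal H$, every output is at least $c+1$. If $S_n'=\mathcal H$, every output is at most $c+1$. In either case the outputs differ by at most one. ∎

### C. Proof of Lemma 3

Drop the index $t$, and let $K=K(A\cup\mathcal B)$, where $A$ is the guess of the record. Each $u\in K$ has this record and inserted its own entry. So $D^j$ contains the true value $\psi_u(y^j)$ for every $u\in K$. Also $|K\cap\mathcal V_i|\ge(1-\rho)n_i>0$.

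If a subfamily contains a fraction at least $1-\rho$ of a finite family of vectors, their means differ by at most $\rho$ times the diameter of the family. In each cluster, apply this to the entries labeled in $K$, first within the table and then within the true honest gradients. The triangle inequality gives
$$\|\widehat{\mathbb F}(D^j)-\mathbb F(y^j)\|\le\rho\big(\operatorname{wd}(D^j)+h(y^j)\big).\tag{6}$$

Put
$$r_j=\|y^j-x^*\|,\quad s=\|y^J-y^0\|,\quad w=\max_j\operatorname{wd}(D^j),\quad a=\frac2\sigma\max_j\|\widehat{\mathbb F}(D^j)-\mathbb F(y^j)\|.$$
The map $x\mapsto\Pi_\Xi[x-\eta\mathbb F(x)]$ fixes $x^*$. Its Lipschitz constant on $\Omega$ is at most $\sqrt{1-2\eta\sigma+\eta^2L^2}\le q:=1-\sigma^2/(2L^2)$. Since $\eta/(1-q)=2/\sigma$ and $q^J\le\exp(-5/2)<1/12$, the update (4) gives
$$r_j\le r_0+a,\qquad r_J\le r_0/12+a.\tag{7}$$
Let $W=\zeta+\mu(r_0+a)$. By (3), (6) and (7),
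$$h(y^j)\le W,\qquad a\le\frac{2\rho}\sigma(w+W).\tag{8}$$
Recall that $2\rho\mu/\sigma\le1/20$.

(a) We have $w\le\theta+2\mu s$ and $s\le r_0+r_J\le2r_0+a$. Substitution in (8) yields
$$a\le\frac{2\rho}\sigma(\theta+\zeta)+\frac{5r_0+3a}{20},\qquad\text{so}\qquad a\le\frac{40\rho}{17\sigma}(\theta+\zeta)+\frac5{17}r_0.$$
Now use (7) and $1/12+5/17<1/2$.

(b) Here $w\le W$, so (8) gives $\mu a\le W/10$. From $s\ge r_0-r_J$ and (7), we get $r_0\le\frac{12}{11}(s+a)$. Hence
$$W\le\zeta+\tfrac{12}{11}\mu s+\tfrac{23}{11}\mu a\le\zeta+\tfrac{12}{11}\mu s+\tfrac{23}{110}W.$$
It follows that $w\le W\le2\zeta+2\mu s$. ∎

### D. Proof of Lemma 4

Write $\mathcal B=A_l$ and $c^*=3(kM+l)$. We claim that no honest counter exceeds $c^*+2$ through the end of epoch $e_0$.

Suppose that this first happens at the end of epoch $e\le e_0$. By Lemma 2(c), the largest honest counter grows by at most one per epoch. It therefore equals $c^*+2$ at the start of epoch $e$, so $e\ge3$. It is at least $c^*+1$ at the start of epoch $e-1$.

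Honest counters differ by at most one. Thus all of them lie in $[c^*,c^*+2]$ at the start of both epochs, and every honest agent uses guess $\mathcal B$ and level $k$. While gathering and checking, the agents of $K(\mathcal B)$ then listen only to each other.

*All honest estimates agree after epoch $e-1$.* Suppose that some honest agent is confirmed. By (F1), the agents of $K(\mathcal B)$ share a record and are initially active. They remain active throughout, so the epoch succeeds and Lemma 2(b) applies. If no honest agent is confirmed, none ever holds a vector, and all reset to $x^\circ$.

*All honest agents obtain OK in epoch $e$.* The set $K(\mathcal B)$ is strongly connected, and its agents start from the same point. By induction on $j$, they have the same $y^j$ and the same table $D^j$, consisting exactly of their true entries. Their common record is anchored and passes (5) by Lemma 3(b). They are all twice confirmed, and OK reaches every honest agent by Lemma 1(c).

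Thus every honest agent has $\beta_v=0$ in epoch $e$, and the largest counter does not grow. This contradiction proves the claim.

Since $c^*+2<3M(k+1)$, no level exceeds $k$. By Lemma 2(b) and (c), the smallest honest counter never decreases, and it increases in every failed epoch. There are therefore at most $c^*+2$ failures. ∎

### E. Proof of Theorem 1

Let $E=\lceil T/\tau\rceil$, and let $U$ be the number of failures among the first $E-1$ epochs. Let $\phi_e$ be the part of $\Phi(T)$ indexed by the rounds of epoch $e$. Let $\bar\theta_e$ be the largest honest threshold in that epoch.

Put $R_e=\Delta$ if $e=1$ or epoch $e-1$ failed. Otherwise all honest agents start epoch $e$ with a common estimate $z$, and we put $R_e=\|z-x^*_{t_e}\|$. In both cases every honest estimate is within $R_e$ of $x^*_{t_e}$. Also $\|x^*_{\mathcal H,t}-x_t^*\|\le R_e+\phi_e$ for each round $t\le T$ of the epoch.

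If epoch $e<E$ succeeds, Lemmas 2 and 3(a) give
$$R_{e+1}\le\tfrac12R_e+\phi_e+\frac{3\rho}\sigma(\bar\theta_e+\zeta_{t_e}).$$
Sum over epochs and absorb $\frac12\sum_eR_e$ into the left side. Since $\mathrm{Err}(T)\le\tau(\sum_{e\le E}R_e+\Phi(T))$, this yields
$$\mathrm{Err}(T)\le\tau\Big[2\Delta(1+U)+3\Phi(T)+\frac{6\rho}\sigma\sum_{e<E}(\bar\theta_e+\zeta_{t_e})\Big].\tag{9}$$

Under Option I, we have $\bar\theta_e=2\zeta_{t_e}$, and Lemma 4 with $k=0$ gives $1+U\le3M$.

Under Option II, let $k_e$ be the least integer $k\ge0$ with $2^k\ge2\max_{j\le e}j^2\zeta_{t_j}$. Lemma 4 gives $\bar\theta_e\le2^{k_e}/e^2$. Since $\zeta_t$ is nonincreasing,
$$2^{k_e}\le1+4\max_{j\le e}j^2\zeta_{t_j}\le1+8\sum_{j\le e}j\zeta_{t_j}.$$
The first inequality and Lemma 4 give $1+U\le3M\ell_T$. The second, together with $\sum_{e\ge j}e^{-2}\le2/j$, gives
$$\sum_{e<E}\bar\theta_e\le2+16\sum_{e<E}\zeta_{t_e}.$$
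This last bound also holds under Option I.

Finally, monotonicity gives $\tau\sum_{e<E}\zeta_{t_e}\le\tau\zeta_1+\sum_{t\le T}\zeta_t$. Substitute these bounds in (9) and apply (1). ∎

### F. Proof of Theorem 2

Choose $Z$ and $i$ attaining $\rho$. By Lemma 1(d), we may assume that $|Z\cap\mathcal V_p|=2b_p$ for every $p$. Split $Z$ into disjoint sets $B_+$ and $B_-$, each with $b_p$ agents in cluster $p$. Put $K=K(Z)$. Since $|\mathcal V_i\setminus K|\ge2b_i$,
$$\rho':=\frac{|\mathcal V_i\setminus K|-b_i}{n_i-b_i}\in[\rho/2,1].$$
Under either fault set, $\rho'$ is the fraction of the honest agents of cluster $i$ that lie outside $K$.

*Indistinguishable executions.* Consider executions $+$ and $-$ with fault sets $B_+$ and $B_-$. Give them the same constraints, the same costs on $K$ and the same random seeds. In each execution, let every Byzantine agent send what it sends in the other execution, where it is honest. This defines both executions round by round.

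Every in-neighbor of $K$ lies in $K\cup B_+\cup B_-$. By induction, each agent of $K$ receives the same messages and makes the same decisions in both executions.

Fix $v\in K$, taking $v\in K\cap\mathcal V_i$ when $\rho<1$. Each construction singles out at most three agents, which have decision set $[-1,1]$. All others have $[-1/n,1/n]$, so $\Omega$ has diameter at most $4$.

*A family of games for (i) and (ii).* Choose $w_+\in B_+$ and $w_-\in B_-$, and single out $v,w_+,w_-$. Set
$$G_t(x)=(x_v-x_{w_+},\ x_v-x_{w_-}).$$
Let $\gamma_v=-4$, $\gamma_{w_\pm}=2$, and $\gamma_u=0$ otherwise. Every honest agent of cluster $p$ has cost $\sum_{u\in\mathcal V_p}(x_u^2/2+\gamma_ux_u)$. An honest agent $u$ of cluster $i$ has the additional term $-a_{u,t}x_v$, where $|a_{u,t}|\le1$. Write $3\nu_t$ for the honest mean of these coefficients.

The pseudogradient is the identity plus a constant vector. Its components are bounded by $6,3,3$ at $v,w_+,w_-$ and by $1/n$ elsewhere. The constraint is $\sqrt3$-Lipschitz and strictly feasible. The instance is therefore normalized.

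The KKT conditions hold at the point with $x_v=x_{w_+}=x_{w_-}=\nu_t$ and all other coordinates zero, with both multipliers equal to $\lambda=2+\nu_t\in[1,3]$. This point is $x_t^*$. There the pseudogradient equals $-2\lambda$ at $v$, $\lambda$ at $w_\pm$, and zero elsewhere.

In either execution, exactly one of $w_+,w_-$ is honest; call it $w$. Put $\epsilon=x_{v,t}-\nu_t$ and $\epsilon'=x_{w,t}-\nu_t$. The violation $\kappa$ in round $t$ satisfies $\kappa\ge\max\{0,\epsilon,\epsilon-\epsilon'\}$. By convexity, the regret in that round is at least
$$-2\lambda\epsilon+\lambda\epsilon'=\lambda\big(|\epsilon|-2[\epsilon]_+-(\epsilon-\epsilon')\big)\ge\lambda(|\epsilon|-3\kappa)\ge|\epsilon|-9\kappa.$$
Consequently,
$$10\,\mathrm{Loss}(T)\ge\mathbf E\big[\mathcal R_{\mathcal H}(T)+9\,\mathcal{CV}_{\mathcal H}(T)\big]\ge\sum_{t=1}^T\mathbf E|x_{v,t}-\nu_t|.\tag{10}$$

(i) In execution $\pm$, let $a_{u,t}=0$ on $K$, and $a_{u,t}=\pm\zeta_t$ for the other honest agents of cluster $i$. Then $h_t\le\zeta_t$ and $\nu_t=\pm\rho'\zeta_t/3$. Monotonicity gives $\Phi(T)\le\zeta_1/\sqrt3\le1$.

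Agent $v$ acts identically in both executions. The average of the two right sides of (10) is therefore at least $\rho'\sum_t\zeta_t/3\ge\rho\sum_t\zeta_t/6$.

(ii) Take the fault set $B_+$ and let it be silent. Give all honest agents of cluster $i$ the coefficient $a_{u,t}=s_tP/(2T)$, where the $s_t$ are independent uniform signs. Then $h_t\equiv0$, $\nu_t=s_tP/(6T)$ and $\Phi(T)\le P$.

The decision $x_{v,t}$ is independent of $s_t$. Averaged over the signs, the right side of (10) is thus at least $P/6$. Some fixed sign sequence attains this bound.

(iii) Single out $v$, and take $G_t\equiv-1$. Start from the cost $\|x_{[p]}\|^2/2$ for every agent of cluster $p$. In cluster $i$, delete the term $x_v^2/2$ for agents in $K$. For the other honest agents of that cluster, replace it by $(x_v\mp\frac12)^2/(2\rho')$ in execution $\pm$.

The honest average of this term is $(x_v\mp\frac12)^2/2$. Hence the instance is normalized, $x_v^*=\pm\frac12$, and
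$$h_t(x)=|x_v-x_v^*|/\rho'\le(2/\rho)\|x-x^*\|.$$
Every honest agent $u$ contributes $(x_{u,t}-x_u^*)^2/2\ge0$ to the regret of round $t$. The contributions of $v$ in the two executions sum to
$$\tfrac12(x_{v,t}-\tfrac12)^2+\tfrac12(x_{v,t}+\tfrac12)^2\ge\tfrac14.$$
One execution therefore has expected regret at least $T/8$.

(iv) Now $K\cap\mathcal V_i=\emptyset$. Single out $v$ and some $u\in\mathcal V_i$. Again take $G_t\equiv-1$ and start from the costs $\|x_{[p]}\|^2/2$. Add $-x_vx_u$ to every cost in the cluster of $v$. In execution $\pm$, add $x_u(x_v\mp1)$ to every cost in cluster $i$.

The costs on $K$ agree in both executions, and $h_t\equiv0$. The pseudogradient has components $x_v-x_u$ at $v$ and $x_u+x_v\mp1$ at $u$, and is the identity elsewhere. It is $1$-strongly monotone and $\sqrt2$-Lipschitz, and the instance is normalized. The equilibrium has $x_u^*=x_v^*=\pm\frac12$, and the pseudogradient vanishes there. The regret computation of (iii) applies without change. ∎
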